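\documentclass[oneside,letterpaper]{amsart}
\usepackage{amsmath,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{sas}[thm]{Standing Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\EE}{\mathbb E}
\newcommand{\FF}{\mathcal F}
\newcommand{\GG}{\mathcal G}
\newcommand{\TT}{\mathcal T}
\newcommand{\RR}{\mathcal R}
\newcommand{\HH}{\mathcal H}
\newcommand{\eps}{\varepsilon}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\title[Self-fulfilling debt limits]{Self-fulfilling debt limits:
existence and indeterminacy of two-agent equilibria with untraded
aggregate risk}
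\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Two agents with general utility random fields share a random endowment.
They trade a real money-market account and securities of prescribed
volatility, all in zero net supply. The data are It\^o processes with
bounded coefficients that satisfy a Lipschitz-type condition. Income
shares and (smooth) relative risk aversions are bounded above and away
from zero, and aggregate income growth has a nondegenerate untraded
component. We prove that a Radner equilibrium exists on the given
Brownian filtration, for every finite horizon and with no smallness
condition on the data. Whenever there are gains from trade, the
equilibrium allocations include an infinite-dimensional family. It is
indexed by an arbitrary sufficiently tight ceiling on the debt-to-income
ratio. The ceiling is never imposed: equilibrium interest rates make it a
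consequence of terminal solvency. In contrast, an equilibrium whose
interest rate is bounded from below involves no trade, and there is none
if the agents have a motive to trade the risky securities. In a
logarithmic example with small untraded risk, the equilibria range from
nearly autarkic to nearly Pareto optimal.
\end{abstract}

\maketitle

\section{Introduction}

The theory of optimal consumption treats prices as given, while the theory
of equilibrium asks which prices make the plans of different agents
compatible. For complete It\^o-process markets the passage from one to the
other was made by Karatzas, Lehoczky and Shreve \cite{KLS}. An equilibrium
exists, and its allocation is unique when relative risk aversion does not
exceed one. On a finite probability space much of this survives
incompleteness. If the assets pay in a num\'eraire good, equilibria in the
sense of Radner \cite{Rad} exist and are generically finite in number
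\cite{GP}.

Continuous time and untraded income make even the single-agent problem
delicate. Building on \cite{CSW}, Karatzas and \v Zitkovi\'c \cite{KZ}
solved it over a dual domain of finitely-additive measures, and named
existence and uniqueness of incomplete-market equilibrium as a main
purpose of their work. In It\^o-process models they found that marginal
utility, in units of the num\'eraire, has the form $yZD$, with $Z$ a local
martingale and $D$ \emph{nonincreasing} \cite[Corollary 4.2]{KZ}. The
factor $D$ records mass lost to the singular part of the dual optimizer.
It can be dropped when the endowment is attainable.

Later existence theorems with untraded income have largely concerned
exponential utilities, or related translation-invariant preferences, for
which consumption may be negative and solvency is not an issue; see
\cite{Zit,CL,KXZ,XZ,WZ,ESX}. For utilities on the half-line there are
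models built so that nobody trades \cite{CD,KMS}. There is also the
limited-participation model of Basak and Cuoco \cite{BC}, which has no
untraded income. Guasoni, Larsen and Leoni \cite{GLL} extended the latter
to two agents with a common power utility of risk aversion below one, and
they point out that no general existence result is available.

We study both questions of \cite{KZ} for two agents who split a randomly
growing aggregate income, a continuous-time relative of the economies in
\cite{Tel,HL}. The agents may differ in risk aversion, impatience and
beliefs. We assume that income shares are bounded away from zero, that
aggregate growth always has an untraded component, and that the data meet
the regularity conditions of Standing Assumption \ref{sas}. Then
\emph{an equilibrium always exists, and it is never unique when there are
gains from trade.} Each sufficiently small decreasing function $H$ with
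small slope and $H(T)=0$ yields an equilibrium in which debt stays below
$H(t)$ times aggregate income. The allocation determines $H$ at all times
at which there are gains from trade.

The factor $D$ is responsible for both conclusions. The largest debt that
an agent can repay with certainty, the natural debt limit \cite{Aiy},
depends on future interest rates. Our incomes have no positive floor, so
this limit is zero whenever the interest rate is bounded from below. In
the equilibria constructed here, a fall in income drives the debtor's
consumption towards zero. The interest rate then becomes very negative and
erodes the debt just fast enough to keep it repayable. The debtor is at
the natural limit \emph{whatever the size of the debt}, so $D$ may
decrease throughout a spell of indebtedness. One of the two Euler
equations thus becomes an inequality. Inequalities are easier to solve
than equations, and they have many more solutions.

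Other sources of indeterminacy are well known: nominal assets
\cite{BaC,GM}, multiple spot equilibria in infinitely many states
\cite{MC}, bubbles on several stocks \cite{Hug}, and debt limits that must
deter default \cite{AJ,HeL}. Our economy has one good, a real bond, a
finite horizon and full commitment. Ndiaye \cite{Ndi} has recently studied
existence and uniqueness in the continuous-time Huggett model, where the
debt limit is exogenous and there is no aggregate risk. Among our tools,
the consumption share as a state variable is standard \cite{BC,DL},
nonincreasing multipliers for borrowing constraints go back to
\cite{HP,EJ}, and the resampling argument of Lemma \ref{bsde} is a simple
case of the decoupling method of \cite{GY}. Since our endowments are
unbounded, the duality theorem of \cite{KZ} does not apply as it stands,
and we verify optimality directly.

Section \ref{model} describes the economy. Section \ref{main} states the
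main result and the criterion for equilibrium on which it rests. Section
\ref{examples} treats two examples, and Appendix \ref{proofs} contains the
proofs of the criterion and of the main result.

\section{The model}\label{model}

\subsection{Endowments and preferences}

Let $W$ be a $d$-dimensional Brownian motion on $[0,T]$, with augmented
natural filtration $(\FF_t)$. All processes are progressively measurable,
and $\EE_t$ denotes conditional expectation given $\FF_t$. Aggregate
income $e$ and the income share $a$ of the first agent satisfy
\[
de=e\,(\mu\,dt+\sigma\cdot dW),\quad e_0>0,\qquad
da=\mu^a\,dt+\sigma^a\cdot dW .
\]
The agents receive income at the rates $e^1=ae$ and $e^2=(1-a)e$. Their
utility random fields are
\[
U_i(t,c)=\psi^i_t\,u_i(c),\qquad
d\psi^i=\psi^i(-\beta^i\,dt+\zeta^i\cdot dW),\quad\psi^i_0=1 .
\]
Thus $\beta^i$ is a rate of impatience and $\zeta^i$ describes beliefs.
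The traded risks are given by a process $\Pi$ of orthogonal projections in
$\R^d$, and $\Pi^\perp=\mathrm{Id}-\Pi$. We collect the data in the vector
\[
\chi=(\log e,\Pi,\mu,\sigma,a,\mu^a,\sigma^a,\beta^1,\beta^2,\zeta^1,\zeta^2).
\]

\begin{sas}\label{sas}\
\begin{itemize}
\item[(A1)] All components of $\chi$ except $\log e$ are bounded, and
$\alpha\le a\le1-\alpha$ for a constant $\alpha>0$.
\item[(A2)] We have $u_i\in C^4(0,\infty)$ and $u_i'>0$. The relative risk
aversion $\gamma_i(c)=-cu_i''(c)/u_i'(c)$ lies between two positive
constants, and $c\gamma_i'(c)$, $c^2\gamma_i''(c)$ are bounded.
\item[(A3)] The process $|\Pi^\perp\sigma|$ is bounded away from zero.
\item[(A4)] For $t<t'$, let $W'$ arise from $W$ when its increments on
$[t,t']$ are replaced by independent Brownian increments, and let $\chi'$
be the same functional of $W'$ as $\chi$ is of $W$. For a constant $C$
independent of $t,t'$,
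\[
\EE_t\int_{t'}^T|\chi_u-\chi'_u|^2\,du\le C(t'-t).
\]
\end{itemize}
\end{sas}

\begin{rem}
Condition (A2) covers the logarithm and all power utilities. By Gronwall's
inequality, (A4) holds if the bounded components of $\chi$ are Lipschitz
functions of a factor that solves a stochastic differential equation with
bounded Lipschitz coefficients. That equation may be degenerate or
path-dependent.
\end{rem}

The letter $C$ denotes a finite positive constant that may change from
line to line, and $f\asymp g$ means $C^{-1}g\le f\le Cg$.

\subsection{The financial market}

A {\bf market} is a pair $(r,\theta)$, where the interest rate satisfies
$\int_0^T|r|\,dt<\infty$ a.s., and the market price of risk
$\theta=\Pi\theta$ is bounded. We put
\[
B_t=\exp\int_0^tr\,du,\qquad N=e/B,\qquad W^0=W+\int_0^\cdot\theta\,dt,
\]
and let $\QQ^0$, with expectation $\EE^0$, be the measure under which
$W^0$ is a Brownian motion. The model describes securities with returns
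$r\,dt+\Sigma^j\cdot dW^0$, whose prescribed volatility vectors $\Sigma^j$
span the range of $\Pi$.

A {\bf strategy} is a pair $(\pi,c)$ with $\pi=\Pi\pi$, $c\ge0$ and
$\int_0^T(|\pi|^2+c)\,dt<\infty$ a.s. For agent $i$ it generates the wealth
\begin{equation}\label{wealth}
dX=(rX+e^i-c)\,dt+\pi\cdot dW^0,\qquad X_0=0 .
\end{equation}
It is {\bf admissible} if $X_T\ge0$ a.s.\ and the discounted gains process
$\int_0^\cdot B^{-1}\pi\cdot dW^0$ is a $\QQ^0$-supermartingale. The
second requirement only excludes doubling schemes. It holds whenever the
gains are bounded from below, as in \cite{KZ}, and it is void if $\Pi=0$.
\emph{No debt limit is imposed before time $T$.}

\subsection{A consequence of solvency}

Let $\nu=\Pi^\perp\sigma/|\Pi^\perp\sigma|^2$. This process is bounded,
$\sigma\cdot\nu=1$, and $\pi\cdot\nu=0$ for every portfolio. Given a
bounded function $K$ on $[0,T']$, let $\QQ^K$ be the measure on $\FF_{T'}$
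under which $W^K=W^0+\int_0^\cdot K\nu\,dt$ is a Brownian motion. Then
\begin{equation}\label{underK}
\begin{split}
d(X/B)&=B^{-1}\big[(e^i-c)\,dt+\pi\cdot dW^K\big],\\
dN&=N\big[(\mu-\sigma\cdot\theta-r-K)\,dt+\sigma\cdot dW^K\big].
\end{split}
\end{equation}
For large $K$, these are martingale measures under which income collapses.

\begin{lem}\label{collapse}
Let $X$ be the wealth process of a strategy of either agent.
\begin{itemize}
\item[(a)] If the strategy is admissible, then
$X_t/B_t\ge-\EE^0_t\int_t^TN\,du$.
\item[(b)] If $r\ge-C$ and $X\ge-Ce$ on $[t_0,t_1]$, then $X\ge0$ on
$[t_0,t_1)$.
\end{itemize}
In particular, if $r$ is bounded from below, every admissible wealth
process is nonnegative.
\end{lem}

\begin{proof}
For (a), integrate \eqref{underK} with $K=0$ over $[t,T]$ and take
conditional expectations. For (b), fix $t\in[t_0,t_1)$ and a constant
$K>0$, and put $\hat N_u=N_u/N_t$ on $[t,t_1]$. Since
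$\hat N_u\le Ce_u/e_t$, the supremum of $\hat N$ is $\QQ^K$-integrable.
Also $\EE^K_t\hat N_u\le C\exp(-K(u-t))$, with $C$ independent of $K$. The
process $X_u/(B_uN_t)-\int_t^u\hat N$ is a local $\QQ^K$-supermartingale
with an integrable lower bound. Fatou's lemma gives
\[
X_t/e_t\ge-C\exp(-K(t_1-t))-C/K,
\]
and we let $K\to\infty$. Finally, if $r$ is bounded from below, (a) gives
$X\ge-Ce$, so (b) applies.
\end{proof}

\subsection{Shadow prices}

Suppose that agent 1 consumes $c^1=we$ and agent 2 consumes
$c^2=(1-w)e$, where $0<w<1$ and $dw=m\,dt+s\cdot dW$. Write
\[
(w_1,m_1,s_1)=(w,m,s),\qquad(w_2,m_2,s_2)=(1-w,-m,-s),\qquad p=w(1-w).
\]
The functions $\gamma_i$ and
$\Gamma_i(c)=c^2u_i'''/u_i'=\gamma_i(1+\gamma_i)-c\gamma_i'$ are evaluated
at $w_ie$, and $\kappa_i=\gamma_i/w_i$. By It\^o's formula, the marginal
utility $M^i=\psi^iu_i'(c^i)$ satisfies
$dM^i=-M^i(r_i\,dt+\lambda_i\cdot dW)$, where
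\begin{equation}\label{shadow}
\begin{split}
\lambda_i&=\gamma_i\sigma+\kappa_is_i-\zeta^i,\qquad r_i=\kappa_im_i+\rho_i,\\
\rho_i&=\beta^i+\gamma_i(\mu+\zeta^i\cdot\sigma)
+\kappa_is_i\cdot(\sigma+\zeta^i)-\tfrac12\Gamma_i|\sigma+s_i/w_i|^2 .
\end{split}
\end{equation}
We define
\[
s^*(w)=\frac{\Pi\big((\gamma_2-\gamma_1)\sigma+\zeta^1-\zeta^2\big)}
{\kappa_1+\kappa_2},\qquad
m^*(w,s)=\frac{\rho_2-\rho_1}{\kappa_1+\kappa_2},
\]
so that
\begin{equation}\label{gaps}
\Pi(\lambda_1-\lambda_2)=(\kappa_1+\kappa_2)(\Pi s-s^*),\qquad
r_1-r_2=(\kappa_1+\kappa_2)(m-m^*).
\end{equation}
When $\Pi s=s^*$, the common value of $\Pi\lambda_1$ and $\Pi\lambda_2$ is
\[
\theta(w)=\Pi(\gamma_1\sigma-\zeta^1)+\kappa_1s^*(w).
\]
Since $\kappa_1+\kappa_2\asymp1/p$, we have
\begin{equation}\label{basic}
|s^*|\le Cp,\qquad|\theta(w)|\le C,\qquad|m^*|\le C(1+|s|^2)/p .
\end{equation}

\section{The equilibrium problem}\label{main}

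\subsection{The problem and the main result}

Agent $i$ maximizes $\EE\int_0^TU_i(t,c_t)\,dt$ over admissible
strategies. We set $u_i(0)=u_i(0+)$, and give the expectation the value
$-\infty$ if the negative part is not integrable.

\begin{defn}
An {\bf equilibrium} is a market together with optimal strategies
$(\pi^i,c^i)$ of finite expected utility, such that $c^1+c^2=e$ and
$\pi^1+\pi^2=0$. The pair $(c^1,c^2)$ is its {\bf allocation}.
\end{defn}

By \eqref{wealth}, the wealth processes then satisfy $X^1+X^2=0$, so the
money market clears too.

Let $\bar r_i,\bar\lambda_i$ be the shadow prices \eqref{shadow} under
autarky, that is, for $w=a$. The set on which there are {\bf gains from
trade} is
\[
\GG=\{(t,\omega):\ \bar r_1\ne\bar r_2\ \text{ or }\
\Pi\bar\lambda_1\ne\Pi\bar\lambda_2\}.
\]
Let $\TT\subseteq[0,T]$ be the support of the measure
$\PP[(t,\cdot)\in\GG]\,dt$. A {\bf debt ceiling} is a function
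$H\in C^1[0,T]$ with $H(T)=0$ and $H'<0$; note that $H(t)\asymp T-t$. We
write $\HH_\eps$ for the set of debt ceilings with $H'\ge-\eps$.

\begin{thm}\label{thm}
Under Standing Assumption \ref{sas} there are constants $\eps,C>0$ for
which the following assertions hold.
\begin{itemize}
\item[(i)] To each $H\in\HH_\eps$ there corresponds an equilibrium with
$|X^i_t|\le H(t)e_t$. Its interest rate is bounded from above, and
$\int_0^T|r|\,dt$ has exponential moments of all orders.
\item[(ii)] If two ceilings yield the same allocation, they agree on
$\TT$. Hence, unless $\GG$ is $(dt\otimes\PP)$-null, the equilibrium
allocations contain a one-to-one image of the cube $[0,1]^n$ for every $n$.
\item[(iii)] In the equilibria of (i), we have
$B\,\partial_cU_i(\cdot,c^i)=y_iZ^iD^i$ on $[0,T)$. Here $y_i>0$, $Z^i$ is
a positive local martingale, and $D^i$ is absolutely continuous and
nonincreasing. The derivative of $D^i$ is negative exactly when $X^i<0$.
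\item[(iv)] These equilibria satisfy
$\EE\int_0^T|c^i-e^i|^2e^{-2}\,dt\le C\,H(0)$.
\item[(v)] In any equilibrium with $r$ bounded from below, $c^i=e^i$. Such
an equilibrium exists if and only if
$\Pi\bar\lambda_1=\Pi\bar\lambda_2$, $(dt\otimes\PP)$-a.e.
\end{itemize}
\end{thm}

\begin{rem}
The constant $\eps$ restricts the parameter $H$, and not the economy.
Assertion (v) shows that markets with bounded coefficients, as in
\cite[Section 4.1]{KZ}, form too small a class for the equilibrium
problem. For instance, that class contains no equilibrium if $a$ is
constant, $\zeta^1=\zeta^2$, $\Pi\sigma\ne0$, and the agents have
different constant relative risk aversions.
\end{rem}

\begin{rem}
We do not describe all equilibria, and we do not decide whether one of
them has $D^1=D^2=1$. The proof needs the number of agents to be two, so
that there is only one creditor at a time. It does not cover incomes with
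a positive floor, or stocks with endogenous volatility.
\end{rem}

\subsection{A criterion for equilibrium}

We shall prescribe the wealth of agent 1 in the form
\begin{equation}\label{ansatz}
X=He\,x,\qquad x=F(w,b,\log e),
\end{equation}
where $b$ is the consumption share at zero wealth. The budget equation
will then determine the dynamics of $w$.

\begin{defn}
A {\bf rule} $(F,b,H)$ consists of a debt ceiling $H$; an It\^o process
$db=m^b\,dt+s^b\cdot dW$ with bounded coefficients and values in a compact
interval $I\subseteq[\alpha/2,1-\alpha/2]$, possibly a point; and a $C^3$
function $F(w,b,l)$ on $[0,1]\times I\times\R$, with bounded derivatives
up to order three, such that
\begin{gather}
F(0,b,l)=-1,\qquad F(b,b,l)=0,\qquad F(1,b,l)=1,\notag\\
J:=F_w-\kappa_1F^+-\kappa_2F^-\asymp p.\label{J}
\end{gather}
In \eqref{J}, $0<w<1$ and $\kappa_i$ is evaluated at $e=\exp l$.
\end{defn}

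Put $v=w-b$. Since $|F|\ge1/2$ near $w=0$ and $w=1$, \eqref{J} gives
$F_w\asymp1$. Therefore $F$ has the sign of $v$, and
\begin{equation}\label{comp}
|F|\asymp|v|,\qquad1+F\asymp w,\qquad1-F\asymp1-w .
\end{equation}
With $F$ and its derivatives evaluated at $(w,b_t,\log e_t)$, we define
the following random functions of $(t,w)$:
\begin{equation}\label{s}
s=s^*-F_w^{-1}\Pi^\perp(F\sigma+F_bs^b+F_l\sigma),\qquad
\sigma^x=F_ws+F_bs^b+F_l\sigma,
\end{equation}
\begin{equation}\label{R}
\begin{split}
\RR={}&\frac{a-b}{H}+\rho_1F^+-\rho_2F^--Jm^*+(F\sigma+\sigma^x)\cdot\theta(w)
-\mu F-\sigma\cdot\sigma^x\\
&-F_bm^b-F_l\big(\mu-\tfrac12|\sigma|^2\big)
-\tfrac12\sum_{j,k\in\{w,b,l\}}F_{jk}\,s^j\cdot s^k ,
\end{split}
\end{equation}
where $s^w=s$ and $s^l=\sigma$, and finally
\begin{equation}\label{m}
m=m^*+\frac1J\Big(\RR-\frac{v+H'F}{H}\Big),\qquad\Theta=\sgn(v)\,(m^*-m).
\end{equation}
Both $s$ and $\sigma^x$ are bounded.

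These formulas have the following purpose. Suppose that
$dw=m\,dt+s\cdot dW$, and let $\pi=He(F\sigma+\sigma^x)$. Then \eqref{s}
says that $\Pi s=s^*$ and $\Pi^\perp\pi=0$. It\^o's formula, \eqref{m} and
the identity $r_1F^+-r_2F^-=(F_w-J)m+\rho_1F^+-\rho_2F^-$ show that the
process \eqref{ansatz} satisfies
\begin{equation}\label{budget}
dX=\big(r_1X^+-r_2X^-+(a-w)e\big)\,dt+\pi\cdot(dW+\theta(w)\,dt).
\end{equation}
This is the budget equation with interest paid at the shadow rate of the
creditor. By \eqref{gaps}, the shadow rate of the debtor exceeds that of
the creditor by $(\kappa_1+\kappa_2)\Theta$.

\begin{defn}
A rule is {\bf stable} if there is a constant $p_0>0$ such that, for all
$t<T$, $\omega$ and $w\in(0,1)$,
\begin{equation}\label{stable}
\Theta\asymp\frac{|v|}{Hp},\qquad\text{and}\qquad
\Theta\ge2|m^*|+\frac{2|s|^2}{p}\quad\text{whenever }p\le p_0 .
\end{equation}
\end{defn}

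\begin{prop}\label{crit}
For a stable rule, the equation $dw=m\,dt+s\cdot dW$, $w_0=b_0$, has a
unique solution with values in $(0,1)$ on $[0,T)$. Moreover:
\begin{itemize}
\item[(a)] The rate $r=r_1\wedge r_2$ is bounded from above, and
$\int_0^T|r|\,dt$ has all exponential moments.
\item[(b)] The market $(r,\theta(w))$ and the strategies $(\pi,we)$ and
$(-\pi,(1-w)e)$ form an equilibrium. In it, $X^1=-X^2=X$ and
$\{r_i>r\}=\{X^i<0\}$.
\item[(c)] We have $\EE\int_0^T|v|\Theta\,dt\le C$, where $C$ depends only
on the economy, $F$, $p_0$ and the bounds for $m^b,s^b$.
\item[(d)] If two stable rules yield the same allocation, their ceilings
agree on $\TT$.
\end{itemize}
\end{prop}

\section{Examples}\label{examples}

\subsection{An It\^o-process market that is nearly complete}

The equilibria of Theorem \ref{thm} may all be close to autarky. Our first
example shows that the indeterminacy can be large, and that it need not
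fade with the untraded risk.

Let $d=2$, and let $\Pi$ project onto the first coordinate. Take
$u_i=\log$, $a=1/2$, $\mu=\beta^i=0$, and
\[
\zeta^1=-\zeta^2=(\zeta,0),\qquad\sigma=(0,\varsigma),
\]
with constants $\zeta\ne0$ and $\varsigma>0$. The agents disagree about
the traded risk, so $\TT=[0,T]$. With complete markets, the state-price
density $(\psi^1+\psi^2)/e$ supports the Pareto optimal Arrow--Debreu
share
\[
w^{AD}=\frac{\psi^1}{\psi^1+\psi^2}=\frac1{1+\exp(-2\zeta W^1)} .
\]

\begin{prop}
There is $C_0\ge4$, depending only on $\zeta$ and $T$, such that for
$\varsigma<1/C_0$ the economy has equilibria with pairwise distinct
consumption shares $w^{\varsigma,h}$, $0<h\le1-C_0\varsigma$. In
$L^2(dt\otimes\PP)$,
\[
\lim_{h\downarrow0}w^{\varsigma,h}=\tfrac12,\qquad
\lim_{\varsigma\downarrow0}w^{\varsigma,1-C_0\varsigma}=w^{AD}.
\]
\end{prop}

\begin{proof}
Unless indicated otherwise, constants depend only on $\zeta$ and $T$. Take
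$b=1/2$ and $H=h(T-t)/2$. Let $F=F(w)$ be odd about $1/2$, with
\[
F=2w-1+\varsigma\phi(y),\qquad y=(1-w)/\varsigma,\qquad
\phi(y)=y\big((1-y)^+\big)^4
\]
for $w\ge1/2$. On that half-interval,
\[
J=1-\phi'(y)+\varsigma\,(y-\phi(y))/w\asymp y\wedge1 .
\]
Thus $C^{-1}p\le J\le C(1\wedge p/\varsigma)$, and $(F,b,H)$ is a rule. We
have $1\le F'\le C$ and $|F-2v|\le C\varsigma|v|$. The derivative $F''$ is
bounded by $C/\varsigma$, and vanishes unless $p\le\varsigma$ and
$|v|\ge1/4$.

Here $s=(2\zeta p,s_\perp)$ with $s_\perp=-\varsigma F/F'=O(\varsigma|v|)$,
and $\theta=(\zeta(1-2w),0)$. Put $m^0=2\zeta^2p(1-2w)=s\cdot\theta$. From
\eqref{shadow},
\begin{gather*}
\rho_1=-\frac{m^0}{w}-\varsigma^2-\frac{\varsigma s_\perp}{w}
-\frac{s_\perp^2}{w^2},\qquad
\rho_2=\frac{m^0}{1-w}-\varsigma^2+\frac{\varsigma s_\perp}{1-w}
-\frac{s_\perp^2}{(1-w)^2},\\
m^*=m^0+\varsigma s_\perp-(2w-1)s_\perp^2/p .
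\end{gather*}
The terms with $m^0$ cancel in \eqref{R}, which leaves
$\RR=-2\zeta^2p^2F''+O(\varsigma|v|)=O(\varsigma|v|)$. Hence
\begin{equation}\label{ex}
J\Theta=\frac{|v|}{H}\big(1-h+O(\varsigma)\big).
\end{equation}
If $1-h\ge C_0\varsigma$ and $C_0$ is large, this gives the first
condition in \eqref{stable}, with constants depending on $\varsigma$. For
$p\le p_0=\varsigma/2$ it gives $\Theta\ge C^{-1}C_0\varsigma^2/p$, while
$|m^*|+|s|^2/p\le C\varsigma^2/p$. So the rule is stable for large $C_0$,
and Proposition \ref{crit}(b),(d) provides distinct equilibria.

For fixed $\varsigma$ and small $h$ we have $\Theta\ge C^{-1}|v|/h$, so
Proposition \ref{crit}(c) yields the first limit. For $h=1-C_0\varsigma$
and $\varsigma\to0$, \eqref{ex} shows that $m\to m^0$ and
$s\to(2\zeta p,0)$, uniformly on compact subsets of $[0,T)\times(0,1)$.
The limiting equation has Lipschitz coefficients, and its solution
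$w^{AD}$ stays in $(0,1)$. Localization and Gronwall's inequality give
convergence in probability, uniformly on each $[0,T']$ with $T'<T$. The
shares are bounded, so the second limit follows.
\end{proof}

\subsection{Sharing a random endowment through loans alone}

Let $d=1$ and $\Pi=0$. Each agent then faces a discounted version of the
problem of Lakner and Slud \cite{LS}; see also \cite[Section 4.2]{KZ}.
Admissibility reduces to the single requirement
\[
\int_0^TB^{-1}c\,dt\le\int_0^TB^{-1}e^i\,dt\qquad\text{a.s.},
\]
so no convention about doubling strategies plays a role.

\begin{cor}
Let $e$ be a geometric Brownian motion with $\sigma\ne0$. Let $a$,
$\beta^i$ and $\gamma_i$ be constant, and $\zeta^i=0$. If the two numbers
\[
\bar r_i=\beta^i+\gamma_i\mu-\tfrac12\gamma_i(1+\gamma_i)\sigma^2
\]
differ, then autarky at the rate $\bar r_1\wedge\bar r_2$ is an
equilibrium. There is also a family of equilibria with pairwise distinct
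allocations, indexed by $\HH_\eps$ for some $\eps>0$.
\end{cor}

\begin{proof}
Here $\TT=[0,T]$ and $\Pi\bar\lambda_i=0$. Apply Theorem
\ref{thm}(i),(ii),(v); the autarkic rate is identified in the proof of (v).
\end{proof}

\appendix

\section{Proof of the main theorem}\label{proofs}

Subsections \ref{A1}--\ref{A3} prove Proposition \ref{crit}. There we fix
a stable rule, and constants may depend on it. Subsection \ref{A4}
constructs stable rules.

\subsection{The consumption share and the interest rate}\label{A1}

\begin{lem}
The equation for $w$ has a unique solution with values in $(0,1)$ on
$[0,T)$.
\end{lem}

\begin{proof}
Fix $T'<T$. On compact subintervals of $(0,1)$ the coefficients are
bounded and Lipschitz in $w$, uniformly in $\omega$ and $t\le T'$. It
remains to exclude an exit from $(0,1)$. The drift of $-\log p$ is at most
\[
\frac{(2w-1)m}{p}+\frac{|s|^2}{2p^2}.
\]
For small $p$, the number $2w-1$ has the sign of $v$ and modulus at least
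$1/2$. Also $\sgn(v)m\le|m^*|-\Theta\le-2|s|^2/p$ by \eqref{stable}. So
the drift is nonpositive for small $p$, and it is bounded otherwise. The
expectation of $-\log p$, stopped at $T'$ or when $p$ reaches $1/n$, is
therefore bounded in $n$. Hence there is no exit.
\end{proof}

By \eqref{gaps} and \eqref{stable}, $r_1<r_2$ if $v>0$, and $r_1>r_2$ if
$v<0$. By continuity in $w$, $r_1=r_2$ if $v=0$. Thus $r=r_1\wedge r_2$ is
the shadow rate of the creditor, and $\{r_i>r\}=\{X^i<0\}$ for
$X^1=-X^2=X$.

The consumption share of the creditor is at least $\alpha/2$, so the
corresponding $\kappa_i$ and $\rho_i$ are bounded. From \eqref{basic} and
\eqref{stable} we have $|m^*|\le\Theta/2+C$. It follows that
\begin{equation}\label{rb}
-C(1+\Theta)\le r\le C,\qquad\sgn(v)\,(m-m^b)\le-\Theta/2+C .
\end{equation}
The bounded process $v^2$ therefore has drift at most $-|v|\Theta+C$, and
its volatility is bounded. This proves Proposition \ref{crit}(c), with the
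stated dependence of the constant. The next lemma completes part (a).

\begin{lem}\label{moments}
For each $n\ge1$ there is $C_n$ such that, for all $t$,
\[
\EE_t\exp\Big(n\int_t^T|r|\,du\Big)\le C_n,\qquad
\EE^0_t\sup_{u\ge t}(N_u/N_t)^n\le C_n .
\]
\end{lem}

\begin{proof}
The process $\varphi=\sqrt{v^2+H}$ is bounded and has bounded volatility.
By \eqref{rb} and $H'<0$, its drift is at most
\[
-\frac{|v|}{2\varphi}\,\Theta+\frac{C}{\sqrt H}.
\]
If $|v|\ge\sqrt H\wedge(\alpha/4)$, then $|v|/\varphi\ge C^{-1}$.
Otherwise $p\ge C^{-1}$, and \eqref{stable} gives $\Theta\le C/\sqrt H$.
In both cases the drift is at most $-C^{-1}\Theta+C/\sqrt H$. Choosing
first $L_1$ and then $L_2$ large, we see that
\[
\exp\Big(n\int_0^t|r|\,du+L_1\varphi_t-L_2\int_0^tH^{-1/2}\,du\Big)
\]
is a positive local supermartingale on $[0,T)$. Since
$\int_0^TH^{-1/2}\,du<\infty$, the first estimate follows. The second
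follows from H\"older's inequality, because $\mu$, $\sigma$ and $\theta$
are bounded.
\end{proof}

Hence $(r,\theta)$ is a market, and \eqref{budget} is the wealth equation
\eqref{wealth} of agent 1 under the strategy $(\pi,we)$. We have $X_0=0$
and $|X|\le He$, so $X_T=0$. The discounted gains equal
$X/B-\int_0^\cdot N(a-w)\,dt$. They are dominated by $C\sup N$ and so form
a $\QQ^0$-martingale. Both proposed strategies are thus admissible, and
\begin{equation}\label{pv}
X_t/B_t=\EE^0_t\int_t^TN(w-a)\,du .
\end{equation}

\subsection{The natural debt limit}\label{A2}

The next lemma is the central step. It says that a debtor cannot owe more
than in the proposed equilibrium and still be sure of repaying.

\begin{lem}\label{limit}
Let $L=4/\alpha$. The wealth $X'$ of any admissible strategy $(\pi',c')$
of agent $i$ satisfies
\[
X'\ge X^i-L(X^i)^+\qquad\text{on }[0,T).
\]
In particular, $X'\ge X^i$ on $\{X^i\le0\}$.
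\end{lem}

\begin{proof}
We treat $i=1$; for $i=2$, replace $(w,a,x)$ by $(1-w,1-a,-x)$. Let
$\Delta=(X'-X)/B$. Lemmas \ref{collapse}(a) and \ref{moments} give
\begin{equation}\label{crude}
\Delta\ge-C\,HN .
\end{equation}

\emph{Step 1: a convex function.} Fix $\eta\in(0,1)$. By \eqref{comp},
there is $C_1$ with $w\le C_1(1+x)$ and $1-w\le C_1(1-x)$. Choose
$\bar x\in(0,1)$ with $C_1(1-\bar x)\le\eta\alpha/4$. Let $f$ be an even
continuous probability density that is positive exactly on
$(-\bar x,\bar x)$ and satisfies $L\int|y|f(y)\,dy\le\eta$. Define
\[
g_0(x)=Lx^++\eta x^-,\qquad g=g_0*f,\qquad\tilde g(x)=g(x)-xg'(x).
\]
Then $g\in C^2$, $g''=(L+\eta)f$ and $0<g\le g_0+\eta$. For
$|x|\ge\bar x$ we have $g=g_0$ and $\tilde g=0$. Since
$\tilde g'=-xg''$, the function $\tilde g$ is positive on
$(-\bar x,\bar x)$.

Consider the bounded process
\[
\Phi=g'(x)(a-w)+w+\tfrac12Hg''(x)|\sigma^x|^2 .
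\]
For $x\le-\bar x$ we have $\Phi\le-\eta\alpha+2w\le-\eta\alpha/2$. For
$x\ge\bar x$ we have $\Phi\le-L\alpha/2+1=-1$. The functions $g',g''$ and
the bounds for $w$ and $1-w$ are continuous in $x$. So there is a constant
$x_0\in(0,\bar x)$ such that $\Phi\le-\eta\alpha/4$ whenever $|x|\ge x_0$.

\emph{Step 2: a bound for the cost of future consumption.} Put
$V=HN\,g(x)$. Since $x=(X/B)/(HN)$, It\^o's formula gives
\[
dV=g'(x)\,d(X/B)+\tilde g(x)\,d(HN)+\tfrac12HNg''(x)|\sigma^x|^2\,dt .
\]
Fix $T'<T$, and take $K=K_0/H$ on $[0,T']$ with a constant $K_0$. By
\eqref{underK}, the $\QQ^K$-drift of $V+\int_0^\cdot Nw\,dt$ is
\[
N\Big[\Phi+\tilde g(x)\big(H'+H(\mu-\sigma\cdot\theta-r)-K_0\big)\Big].
\]
Where $\tilde g(x)\ne0$ we have $|x|<\bar x$. There $p$ is bounded away
from zero, so $H|r|$ is bounded by \eqref{stable} and \eqref{rb}.
Moreover, $\tilde g$ is bounded away from zero on $[-x_0,x_0]$. We can
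thus choose $K_0$, independently of $T'$, so that the square bracket never
exceeds $-\eta\alpha/4$.

Since $g$ is bounded on $[-1,1]$, the drift of $V$ is then at most
$-\delta V/H$ for some $\delta>0$. Consequently,
\begin{equation}\label{decay}
\EE^K_tV_{T'}\le V_t\exp\Big(-\delta\int_t^{T'}\frac{du}{H}\Big)
\longrightarrow0\qquad\text{as }T'\uparrow T .
\end{equation}

\emph{Step 3: comparison.} The $\QQ^K$-drift of $\Delta$ is
$Nw-c'/B\le Nw$. Hence $\Delta+V$ is a local $\QQ^K$-supermartingale on
$[0,T']$. By \eqref{crude}, Lemma \ref{moments} and H\"older's inequality,
it has a $\QQ^K$-integrable lower bound, so it is a supermartingale.

As $g$ is bounded away from zero on $[-1,1]$, \eqref{crude} also gives
$\Delta\ge-C_\eta V$, with $C_\eta$ independent of $T'$. Therefore
$\Delta_t+V_t\ge-C_\eta\EE^K_tV_{T'}$, and \eqref{decay} yields
$\Delta_t\ge-V_t$. In other words,
\[
X'_t\ge X_t-LX_t^+-2\eta H(t)e_t .
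\]
Let $\eta\downarrow0$ and use the continuity of the paths.
\end{proof}

\subsection{Optimality and recovery of the ceiling}\label{A3}

\begin{proof}[Proof of Proposition \ref{crit}(b)]
Only optimality is left. Let $(\pi',c')$ be admissible for agent $i$, with
wealth $X'$. Put $\Delta=(X'-X^i)/B$ and $Y=BM^i$. Then
\begin{equation}\label{Y}
dY=-Y\big((r_i-r)\,dt+\lambda_i\cdot dW\big),\qquad\Pi\lambda_i=\theta .
\end{equation}
Integration by parts gives, on $[0,T)$,
\[
d(Y\Delta)=M^i(c^i-c')\,dt-Y\Delta\,(r_i-r)\,dt+d\Lambda ,
\]
where $\Lambda$ is a local martingale with $\Lambda_0=0$. On
$\{r_i>r\}=\{X^i<0\}$ we have $\Delta\ge0$ by Lemma \ref{limit}, so the
middle term is nonpositive. Let the stopping times $\tau_n<T$ increase to
$T$ and reduce $\Lambda$. By concavity and Lemma \ref{limit},
\begin{equation}\label{verif}
\int_0^{\tau_n}\big(U_i(t,c')-U_i(t,c^i)\big)\,dt
\le-(Y\Delta)_{\tau_n}+\Lambda_{\tau_n}
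\le L\,M^i_{\tau_n}(X^i_{\tau_n})^++\Lambda_{\tau_n}.
\end{equation}
On $\{X^i>0\}$ we have $c^i\ge\alpha e/2$. Hence
\[
M^i(X^i)^+\le H\,\sup_t\big(\psi^i_te_tu_i'(\alpha e_t/2)\big).
\]
By (A2), $|u_i(c)|$ and $u_i'(c)$ are bounded by polynomials in $c$ and
$1/c$. So the supremum is integrable, and the expectation of the
right-hand side of \eqref{verif} tends to zero.

For the same reason, $|U_i(t,e^i)|$ and $U_i^+(t,c^i)\le U_i^+(t,e)$ are
$(dt\otimes\PP)$-integrable. The choice $(\pi',c')=(0,e^i)$ in
\eqref{verif} now shows that $U_i^-(t,c^i)$ is integrable too. For any
admissible $c'$ with $U_i^-(t,c')$ integrable, we take expectations in
\eqref{verif} and let $n\to\infty$. By monotone convergence, $c'$ is no
better than $c^i$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{crit}(d)]
The allocation determines $w$, hence its coefficients, hence
$r=r_1\wedge r_2$ and $\theta$. By \eqref{pv} it also determines $X$.
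Suppose that the two ceilings satisfy $\tilde H(t^*)<H(t^*)$. On a
neighborhood $[t_0,t_1]\subset[0,T)$ of $t^*$ in $[0,T]$, the process
$x=X/(He)$ then satisfies $|x|\le\tilde H/H\le1-\delta$ for some
$\delta>0$.

By \eqref{comp}, \eqref{stable} and \eqref{rb}, $r$ is bounded on
$[t_0,t_1]$. Lemma \ref{collapse}(b), applied to both agents, gives $X=0$
on $[t_0,t_1)$. On this interval $v=0$, so $r_1=r_2$; and \eqref{budget}
gives $w=a$. Since $\Pi\lambda_1=\Pi\lambda_2$ always holds, the set $\GG$
is null over $[t_0,t_1)$. Thus $t^*\notin\TT$.
\end{proof}

\subsection{Existence of stable rules}\label{A4}

From now on, constants do not depend on $H$. We take
$I=[\alpha/2,1-\alpha/2]$, let $\bar\gamma\ge1$ be an upper bound for both
$\gamma_i$, and put $k=(\alpha/2)^{\bar\gamma}$.

\begin{lem}\label{profile}
There is a function $F$, as required in the definition of a rule, that
equals $k(w-b)$ whenever $|w-b|$ is small enough.
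\end{lem}

\begin{proof}
With $e=\exp l$, define
\[
\hat F=\begin{cases}
\dfrac{u_1'(e)}{u_1'(we)}\Big(1-\dfrac{(1-w)^2}{(1-b)^2}\Big),&w\ge b,\\[3mm]
-\dfrac{u_2'(e)}{u_2'((1-w)e)}\Big(1-\dfrac{w^2}{b^2}\Big),&w\le b .
\end{cases}
\]
In their respective regions, the two ratios of marginal utilities lie in
$[k,1]$. By (A2), they have bounded derivatives in $(w,l)$ up to order
three. In particular $|\hat F|\ge k|v|$. The expression \eqref{J} formed
with $\hat F$ is
\[
\hat J=\frac{u_1'(e)}{u_1'(we)}\,\frac{2(1-w)}{(1-b)^2}\quad(w>b),\qquad
\hat J=\frac{u_2'(e)}{u_2'((1-w)e)}\,\frac{2w}{b^2}\quad(w<b),
\]
so $\hat J\asymp p$. The same expression formed with $kv$, call it $J^0$,
lies in $[k/2,k]$ for $|v|\le\delta:=\alpha/(4\bar\gamma)$. In this range,
$p\asymp1$.

Let $\phi$ be smooth and nondecreasing, equal to $0$ on $[0,\delta/2]$ and
to $1$ on $[\delta,\infty)$. The function
$F=\phi(|v|)\hat F+(1-\phi(|v|))kv$ has the required smoothness and
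values, and
\[
J=\phi\hat J+(1-\phi)J^0+\phi'\,|\hat F-kv|\asymp p .\qedhere
\]
\end{proof}

We fix this $F$. Stability requires $\RR$ to vanish at $w=b$, and this
determines the process $b$.

\begin{lem}\label{bsde}
There are $\eps,C>0$ such that for each $H\in\HH_\eps$ one can find an
$I$-valued It\^o process $b$ with
\[
|b-a|\le CH,\qquad|m^b|+|s^b|\le C,\qquad\RR|_{w=b}=0 .
\]
\end{lem}

\begin{proof}
At $w=b$ we have $F=F_l=0$ and $F_w=-F_b=J=k$, and the second derivatives
of $F$ vanish. So $\RR|_{w=b}=0$ reads
\[
m^b=\frac{b-a}{kH}+m^*\big(b,s^*(b)+\Pi^\perp s^b\big)
+\big(s^*(b)-\Pi s^b\big)\cdot\big(\sigma-\theta(b)\big).
\]
In terms of $q=b-a$ and $z=s^b-\sigma^a$, we must solve a backward
equation
\begin{equation}\label{q}
dq=\Big(\frac{q}{kH}+f(\chi,q,z)\Big)dt+z\cdot dW,\qquad q_T=0 .
\end{equation}
By (A1) and (A2), $f$ is bounded and Lipschitz in $(\chi,q,z)$ for
$|q|\le\alpha/2$ and $|z|\le1$. We extend it to all $(q,z)$ by projecting
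onto this set. We solve the extended equation, and then show that the
solution stays in the set.

For a bounded process $\phi$, the linear equation with $\phi$ in place of
$f$ is solved by
\[
q_t=-\EE_t\int_t^T\exp\Big(-\int_t^u\frac1{kH}\Big)\phi_u\,du,
\]
with $z$ given by martingale representation. Since $H$ decreases,
$|q|\le kH\|\phi\|_\infty$. The drift of $q$ is therefore bounded, and $z$
is square-integrable. Apply It\^o's formula to $q^2$, and use
$2|q\phi|\le q^2/(kH)+kH\phi^2$ and $kH\le\eps T$. For $\eps T\le1$ this
gives
\begin{equation}\label{energy}
q_t^2+\EE_t\int_t^T(q^2+|z|^2)\,du\le\eps T\,\EE_t\int_t^T\phi^2\,du .
\end{equation}
For small $\eps$, the map $\phi\mapsto f(\chi,q,z)$ is thus a contraction
of $\{|\phi|\le\|f\|_\infty\}$ in $L^2(dt\otimes\PP)$. Its fixed point
solves the extended equation, with $|q|\le CH\le\alpha/2$ and drift
bounded by $2\|f\|_\infty$.

It remains to bound $z$. Fix $t<t'$, take $W'$ as in (A4), and let
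$(q',z')$ be the corresponding copy of the solution. The increments of $W$
and $W'$ agree on $[t',T]$. Hence \eqref{energy} applies at time $t'$ to
the difference $(q-q',z-z')$, in the joint filtration. For small $\eps$ we
absorb the terms in $q-q'$ and $z-z'$ on the left, and obtain
\[
\EE_t|q_{t'}-q'_{t'}|^2\le C\eps\,\EE_t\int_{t'}^T|\chi-\chi'|^2\,du
\le C\eps(t'-t).
\]
Given $\FF_t$, the variables $q_{t'}$ and $q'_{t'}$ are independent and
identically distributed. So the left-hand side is twice the conditional
variance of $q_{t'}$. Since $q$ has bounded drift,
\[
\EE_t\int_t^{t'}|z|^2\,du\le C\eps(t'-t)+C(t'-t)^2 .
\]
Subdividing $[t,t']$ removes the last term. As $t<t'$ are arbitrary,
$|z|^2\le C\eps$ almost everywhere. We take $C\eps\le1$, and a version of
$z$ for which the bound holds everywhere.
\end{proof}

\begin{lem}\label{small}
For small $\eps$ and every $H\in\HH_\eps$, the rule $(F,b,H)$ given by
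Lemmas \ref{profile} and \ref{bsde} is stable, with constants independent
of $H$.
\end{lem}

\begin{proof}
Every term in \eqref{R} is bounded on $(0,1)$. Indeed, $\rho_1$ enters
only for $w\ge b$, $\rho_2$ enters only for $w\le b$, and $Jm^*$ is
bounded by \eqref{basic} and \eqref{J}. Every term is also Lipschitz in
$w$ on $[\alpha/4,1-\alpha/4]$. Since $\RR$ vanishes at $w=b$, we obtain
$|\RR|\le C|v|$ on $(0,1)$. By \eqref{comp} and \eqref{m},
\[
J\Theta=\frac{|v|}{H}\big(1+O(\eps)\big),
\]
which gives the first condition in \eqref{stable}. If
$p\le p_0:=\alpha/8$, then $|v|\ge\alpha/4$, so
$\Theta\ge C^{-1}/(\eps p)$. On the other hand,
$|m^*|+|s|^2/p\le C/p$. The second condition follows for small $\eps$.
\end{proof}

\subsection{Proof of Theorem \ref{thm}}

\begin{itemize}
\item[(i)] Combine Lemma \ref{small} with Proposition \ref{crit}(a),(b).

\item[(ii)] The first statement is Proposition \ref{crit}(d). If $\GG$ is
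not null, $\TT$ is infinite. Choose $n$ points of $\TT\cap(0,T)$, and
smooth functions $\phi_1,\dots,\phi_n$ with disjoint supports in $(0,T)$,
such that $\phi_j$ is nonzero at the $j$-th point and
$|\phi_j'|\le\eps/4$. The functions $\eps(T-t)/2+\sum_jy_j\phi_j$, for
$y\in[0,1]^n$, belong to $\HH_\eps$ and are pairwise distinct on $\TT$.

\item[(iii)] In \eqref{Y}, let $Z^i$ be the stochastic exponential of
$-\int_0^\cdot\lambda_i\cdot dW$, and let
$D^i=\exp(-\int_0^\cdot(r_i-r)\,dt)$. Recall that
$\{r_i>r\}=\{X^i<0\}$.

\item[(iv)] Lemma \ref{small} gives $\Theta\ge C^{-1}|v|/H(0)$. So
$\EE\int_0^Tv^2\,dt\le CH(0)$ by Proposition \ref{crit}(c). It remains to
note that $|w-a|\le|v|+CH$.

\item[(v)] Consider an equilibrium with $r$ bounded from below. By Lemma
\ref{collapse}, both wealth processes are nonnegative. Their sum is zero,
so both vanish, and $c^i=e^i$.

We show next that $\Pi\bar\lambda_i=\theta$. Let $M=\psi^iu_i'(e^i)$, fix
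$y\in\R^d$, and consider the fund $dS=S(r\,dt+\Pi y\cdot dW^0)$ with
$S_0=1$. Put $G=\max(S/e^i,MS)$. Take $t<t'<T$, a number $j>0$, an event
$A\in\FF_t$ contained in $\{G_t<j\}$, and a small $\delta>0$. Define
\[
\phi=\mathbf 1_A\mathbf 1_{\{G<j\}}\ \text{ on }[t,t+\delta],\qquad
\phi=-\bar\phi\ \text{ on }[t',t'+\delta],
\]
where $\bar\phi=\delta^{-1}\int_t^{t+\delta}\phi\,du$, and let $\phi=0$
elsewhere. For $0<\eta<1/(2j)$, the agent can hold
$\eta\int_0^\cdot\phi\,du\ge0$ units of the fund and consume
$e^i-\eta\phi S\ge e^i/2$. This strategy is admissible, since its
discounted gains are bounded from below by the $\QQ^0$-integrable variable
$-\int_0^TN\,du$.

It cannot improve on autarky. Let $\eta\downarrow0$, using dominated
convergence on the first interval and Fatou's lemma on the second. We
obtain
\[
\EE\Big[\bar\phi\int_{t'}^{t'+\delta}MS\,du\Big]
\le\EE\int_t^{t+\delta}\phi MS\,du .
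\]
Divide by $\delta$ and let $\delta\downarrow0$. By continuity of the paths
and the same two convergence theorems,
$\EE[\mathbf 1_AM_{t'}S_{t'}]\le\EE[\mathbf 1_AM_tS_t]$. Thus $MS$ is a
supermartingale on $[0,T)$, and its drift satisfies
\[
r-\bar r_i+\Pi y\cdot(\theta-\bar\lambda_i)\le0\qquad\text{a.e.}
\]
This holds for all rational $y$, so
$\Pi\bar\lambda_1=\theta=\Pi\bar\lambda_2$ a.e.

Conversely, suppose that $\Pi\bar\lambda_1=\Pi\bar\lambda_2$ a.e. Let
$\theta$ be this process, and let $r=\bar r_1\wedge\bar r_2$. Both are
bounded. By Lemma \ref{collapse}, every admissible wealth process is
nonnegative. The argument leading to \eqref{verif} therefore applies with
$X^i=0$, $c^i=e^i$ and $\Delta\ge0$. It shows that autarky is optimal for
both agents.\qed
\end{itemize}

\end{document}
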